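\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\Ac{\mathcal A}
\def\Ec{\mathcal E}
\def\Fc{\mathcal F}
\def\Sc{\mathcal S}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\newcommand{\tm}[1]{\langle #1\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bf Long-Run Impulse Control with Delay\\ in a Partially Observed Ergodic Medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

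\begin{document}
\maketitle

\begin{abstract}
We consider impulse control with execution delay, a finite set of impulses, and a bounded random reward which is stationary and ergodic under shifts in time and by the impulses. No Markov, mixing or continuity assumption is made. We prove that, whatever stationary signal the controller receives along her trajectory, the normalized discounted and finite horizon values converge to the same constant, and that one strategy attains it. If the information is a shift-compatible filtration to which the reward is adapted, convergence and optimality hold almost surely, with or without delay. If moreover the uncontrolled state has a deterministic asymptotic velocity, the delayed problem homogenizes to a first order Hamilton--Jacobi equation. The limit can fail to exist without stationarity in space, and for the risk-sensitive criterion.
\end{abstract}

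\section{Introduction}

In impulse control with delay, an order placed at time $\tau$ moves the system at time $\tau+\Delta$. The Markovian theory is developed in \cite{BP,OS}. Building on \cite{DHH}, Djehiche, Hamad\`ene, Hdhiri and Zaatra \cite{DHHZ} constructed an optimal strategy for the discounted problem when the state and the reward are general processes adapted to a Brownian filtration; see also \cite{DH,HH}. Their argument relies on the discount rate $r$ being positive. We ask what happens as $r\downarrow0$. Is there a long-run reward rate, and can it be attained?

Long-run impulse control has mostly been studied for Markov processes with good ergodic properties \cite{Robin,PS}. For path-dependent drift control, Lin, Lise and Touzi \cite{LLT} work under dissipativity and Lipschitz conditions. With random coefficients, another natural hypothesis is that the reward is stationary in space and time. This is the setting of stochastic homogenization \cite{LS,KRV,KV,JZ} and of walks in random potentials \cite{RSY}. It is also that of percolation games \cite{GZ}, and of their one-player version, for which Gonz\'alez Garc\'ia and Vigeral \cite{GV} obtain a uniform value in the oriented and the controllable cases. In these models the optimization is carried out for each realization of the medium, so the controller knows the whole medium in advance. In \cite{DHHZ} she does not know the future rewards. Under partial information, uniform values are known to exist when the hidden state space is finite, or under compactness and non-expansiveness conditions \cite{RSV,Renault,VZ}. Pathwise optimality for stationary processes is studied in \cite{Algoet,vH}, where decisions do not move a state.

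Our main result joins the two settings. As in \cite{DHHZ}, the reward is bounded and the impulses belong to a finite set. We assume in addition that the reward field, seen from the uncontrolled state, is stationary and ergodic under time shifts and impulse shifts. The controller may see the whole medium, or only its past, or only a noisy stationary signal at her current position. Theorem \ref{main} states that in every such case the problem has a uniform value $\lambda$, given by the formula \eqref{lambda}, and that a single strategy attains it. To our knowledge, this is the first result of this kind for a general ergodic medium that the controller does not know.

When the information is a filtration, compatible with the shifts, to which the reward is adapted, we prove more. The normalized conditional value converges to $\lambda$ almost surely. Every strategy earns at most $\lambda$ per unit of time almost surely, and one earns exactly $\lambda$ (Theorem \ref{pathwise}). These statements extend to zero delay (Theorem \ref{nodelay}). If the uncontrolled state has a deterministic asymptotic velocity, the delayed problem homogenizes (Theorem \ref{homog}).

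The difficulty is that a strategy steers towards atypical parts of the medium. It cannot simply be repeated from the point where it ends, so there is no evident superadditivity in the horizon. We therefore begin with strategies that place a prescribed number of orders of each type. These can be repeated, and they define a concave function $g$. We then show that the rate $g$ can be recovered from any position, however it was selected, after a relatively short random detour. An arbitrary strategy can thus be inserted at the start of a much longer prescribed one, and differentiating $g$ bounds its reward. Supporting hyperplanes of a shape function play a related role in the theory of Busemann functions \cite{DamronHanson}. The almost sure results need a second construction, in which controllers starting at typical sites catch up with a given trajectory without anticipating it.

Section 2 contains two ergodic tools and Section 3 describes the model. Section 4 treats strategies with prescribed numbers of orders, and Section 5 solves the general problem. Sections 6 and 7 concern adapted coefficients and homogenization. Section 8 removes the delay and gives two counterexamples, one of them for the risk-sensitive criterion of \cite{DHHZ}. Standard facts are collected in an appendix.

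\section{Preliminary results}

Let $p\ge1$ and $D=p+1$. For $z=(z_0,\dots,z_p)\in\R^D$ put $\tm z=z_0+\dots+z_p$ and $\|z\|=\max_\alpha|z_\alpha|$. Inequalities and integer parts are taken coordinatewise. We write $\mathbf e_0,\dots,\mathbf e_p$ for the canonical basis, $\1=(1,\dots,1)$, and
\[
\Sc=\R\times\Z^p,\qquad \Lambda=\Z^D,\qquad \Lambda_+=\{z\in\Lambda:z\ge\1\},\qquad \Sigma=\{v\ge0:\tm v=1\}.
\]
Elements of $\Sc$ are called \emph{sites}. For an integer $a\ge1$, $\nu_a$ is the uniform law on $C_a=[0,a]\times\{0,\dots,a\}^p$.

Let $(\theta_z)_{z\in\Sc}$ be a jointly measurable ergodic group of measure preserving maps of a probability space $(\Omega,\Fc,\P)$. We use the multiparameter ergodic theorem in the following form.

\begin{Theorem}\label{ergodic}
If $\varphi$ is a bounded random variable and $M\ge1$, then almost surely
\[
\lim_{a\to\infty}\ \max_{w\in\Lambda,\ \|w\|\le Ma}\Big|\int\varphi\circ\theta_{w+\zeta}\,\nu_a(d\zeta)-\E\varphi\Big|=0 .
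\]
\end{Theorem}

For the dilations of a box with a corner at the origin, this is the Wiener--Tempelman theorem \cite[Chapter 6]{Krengel}. Inclusion--exclusion extends it to every box with rational corners. After rescaling, finitely many of these approximate all the boxes in the statement, which suffices because $\varphi$ is bounded.

The next lemma is a stationary version of the Marcinkiewicz integral \cite[Chapter I]{Stein}.

\begin{Lemma}\label{holes}
Let $A\in\Fc$ and $G(\omega)=\{w\in\Lambda:\theta_w\omega\in A\}$. Let $d(w)$ be the distance from $w\in\Lambda$ to $G$ and $d_n=\max_{\|w\|\le n}d(w)$. Almost surely on $A$,
\[
\sum_{j\ge0}\big(2^{-j}d_{2^j}\big)^{D+1}<\infty,\qquad\text{and in particular } d_n/n\to0 .
\]
\end{Lemma}

\begin{proof}
The event $\{G\neq\emptyset\}$ is $\Lambda$-invariant and $d(w)=d(0)\circ\theta_w$. Hence
\[
\E\Big[\sum_w\frac{d(w)}{(1+\|w\|+d(w))^{D+1}};\,G\ne\emptyset\Big]
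=\E\Big[\sum_w\frac{d(0)}{(1+\|w\|+d(0))^{D+1}};\,G\ne\emptyset\Big].
\]
The last sum is bounded by a constant depending only on $D$. On $A$ we have $d(w)\le\|w\|$, so $\sum_w d(w)(1+\|w\|)^{-D-1}<\infty$ almost surely on $A$.

If $\|w\|\le n$ and $d(w)=d_n$, at least $d_n^D$ lattice points lie within distance $d_n/2$ of $w$. They have norm at most $2n$ and distance at least $d_n/2$ from $G$. Thus $d_n^{D+1}\le2\sum_{\|w\|\le2n}d(w)$. Divide by $n^{D+1}$ and sum over $n=2^j$.
\end{proof}

\section{Formulation of the long-run problem}

Let $L=(L_t)_{t\in\R}$ be a measurable process with values in $\R^l$, and let $h:\R\times\Omega\times\R^l\to[0,\gamma]$ be measurable. The impulse set is $U=\{\beta_1,\dots,\beta_p\}\subset\R^l$, the cost is $\psi:U\to[k,\infty)$ with $k>0$, and the delay is $\Delta>0$. Let $\Gamma$ be the additive group generated by $U$. For $x$ in $\R^p$ or $\R^D$, put $b(x)=\sum_{i=1}^px_i\beta_i$.

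A \emph{strategy} is a sequence $\delta=(\tau_n,\xi_n)_{n\ge1}$ of random variables with values in $[0,\infty]\times U$ such that $\tau_{n+1}\ge\tau_n+\Delta$. The $n$-th order is placed at $\tau_n$, is pending on $[\tau_n,\tau_n+\Delta)$, and is executed at $\tau_n+\Delta$. The controlled state is $L+\Xi^\delta$, where $\Xi^\delta_t=\sum_n\xi_n1_{\{\tau_n+\Delta\le t\}}$. Writing $H(t,\omega,b)=h(t,\omega,L_t(\omega)+b)$ for $b\in\Gamma$, the cumulative and discounted rewards are
\begin{align}
R_T(\delta)&=\int_0^TH(s,\Xi^\delta_s)\,ds-\sum_n\psi(\xi_n)1_{\{\tau_n+\Delta\le T\}},\nonumber\\
I_r(\delta)&=\int_0^\infty e^{-rs}H(s,\Xi^\delta_s)\,ds-\sum_ne^{-r(\tau_n+\Delta)}\psi(\xi_n)=r\int_0^\infty e^{-rT}R_T(\delta)\,dT.\label{abel}
\end{align}
The criterion of \cite{DHHZ} is $\E I_r(\delta)$. The following assumption is in force unless stated otherwise.

\begin{Assumption}\label{A1}
There is a jointly measurable ergodic group $(\theta_{s,b})_{(s,b)\in\R\times\Gamma}$ of measure preserving maps of $\Omega$ such that
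\begin{equation}\label{stat}
H(t,\theta_{s,b}\omega,b')=H(t+s,\omega,b+b').
\end{equation}
\end{Assumption}

We describe the information of the controller by the strategies that it allows. The essential requirement is that she can count her own orders and start afresh.

\begin{Definition}\label{info}
An \emph{information structure} is a set $\Ac$ of strategies with the following properties.
\begin{enumerate}[(a)]
\item It contains the deterministic strategies.
\item Let $t\ge0$, $\delta\in\Ac$, and $\delta^x\in\Ac$ for each $x\in\N^p$. Keep only the orders of $\delta$ executed by time $t$, and let $N\in\N^p$ count them by type. On $\{N=x\}$, append the orders of $\delta^x\circ\theta_{t,b(x)}$, with $t$ added to their times. The resulting strategy belongs to $\Ac$.
\item A strategy belongs to $\Ac$ if, for each $t$, it places the same orders in $[0,t]$ as some element of $\Ac$.
\end{enumerate}
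\end{Definition}

\begin{Remark}[Signals]\label{signals}
Let $o(t,\omega,b)$ be any field satisfying \eqref{stat}, and suppose that the controller observes $o(s,\Xi^\delta_s)$ at time $s$. Let $\Ac$ consist of the strategies for which, for every $t$, two outcomes giving the same signals on $[0,t]$ give the same orders in $[0,t]$. Then $\Ac$ is an information structure. Properties (a) and (c) are immediate. In (b), the new strategy receives the signals of $\delta$ up to time $t$, and these determine $N$. From then on it receives the signals that $\delta^x$ receives at $\theta_{t,b(x)}\omega$. For example, if $o=H$, the controller sees only the reward she is currently earning.
\end{Remark}

The second example is the kind of information used in \cite{DHHZ}. It will be assumed only from Section 6 onwards.

\begin{Assumption}\label{A2}
There is a filtration $(\Fc_t)_{t\in\R}$ with $\theta_{s,b}^{-1}\Fc_t=\Fc_{t+s}$, for which each $H(\cdot,\cdot,b)$ is progressively measurable. The set $\Ac$ consists of all strategies such that $\tau_n$ is a stopping time and $\xi_n$ is $\Fc_{\tau_n}$-measurable.
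\end{Assumption}

\begin{Remark}
Let $h(t,\omega,y)=F(t,y)$, where $F$ is a continuous stationary field on $\R\times\R^l$ with values in $[0,\gamma]$, ergodic under the spatial shifts by $\Gamma$. Let $L$ be an independent c\`adl\`ag process with $L_0=0$ and stationary ergodic increments, such as a L\'evy process or a fractional Brownian motion. Assumption \ref{A1} holds with
\[
\theta_{s,b}(F,L)=\big(F(s+\cdot,L_s+b+\cdot),\ L_{s+\cdot}-L_s\big).
\]
Indeed, invariance under $\Gamma$ forces a random variable to depend on $L$ only, and invariance in time then makes it constant. For a forecast horizon $T_0\in[0,\infty]$, Assumption \ref{A2} holds if $\Fc_t$ is generated by the increments of $L$ up to $t$ and by $F(u,L_t+\cdot)$, $u\le t+T_0$. When $T_0=\infty$ and $L$ is a Brownian motion, conditioning on $F$ gives an instance of the problem of \cite{DHHZ}.
\end{Remark}

For $t>0$ and $x\in\N^p$ with $\Delta\sum_ix_i\le t$, let $m(t,x)$ be the supremum of $\E R_t(\delta)$ over the $\delta\in\Ac$ which, almost surely, execute exactly $x_i$ orders $\beta_i$ by time $t$ and place no other order before $t$. Define
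\begin{equation}\label{lambda}
\overline H(q)=\sup_{t,x}\frac{m(t,x)+q\cdot b(x)}{t}\quad(q\in\R^l),\qquad\lambda=\overline H(0)=\sup_{t,x}\frac{m(t,x)}t .
\end{equation}

\section{Strategies with prescribed numbers of orders}

In the proofs of Sections 4--7 we choose the unit of time so that $\Delta=1$. For $z\in\Sc$ put $\theta_z=\theta_{\tm z,b(z)}$.

The \emph{path} of $\delta\in\Ac$ is the $\R^D$-valued process $X$ for which $X_i(t)$, $i\ge1$, is the time spent in $[0,t]$ with an order $\beta_i$ pending, and $X_0(t)$ is the time spent idle, with no order pending. A \emph{path from the site $w$} is a translate $t\mapsto w+X(t-\tm w)\circ\theta_w$, $t\ge\tm w$, of such a path. Every path is nondecreasing and satisfies $\tm{X(t)}=t$. We call it \emph{free} at $t$ if $X(t)\in\Sc$, that is, if all earlier orders have been executed. Its reward on $[s,t]$ is
\[
R_{s,t}(X)=\int_s^tH\big(u,b(\lfloor X(u)\rfloor)\big)\,du-\sum_{i=1}^p\psi(\beta_i)\big(X_i(t)-X_i(s)\big).
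\]
With $c=\gamma+\max\psi$ we have $|R_{s,t}(X)|\le c(t-s)$, and $|R_{0,T}(X)-R_T(\delta)|\le c$ for the path of $\delta$. By \eqref{stat}, translating a path to $w$ composes its reward with $\theta_w$.

A path \emph{goes to} the site $z$ if $X(\tm z)=z$ almost surely. For a site $z\ge0$, let $m(z)$ be the supremum of $\E R_{0,\tm z}(X)$ over the paths from $0$ to $z$. This is $m(\tm z,(z_1,\dots,z_p))$ in the notation above. Definition \ref{info} gives
\[
|m(z)|\le c\tm z,\qquad m(z+z')\ge m(z)+m(z').
\]

\begin{Proposition}\label{shape}
There is a continuous, concave, positively homogeneous function $g$ on $[0,\infty)^D$ such that $g(z)=\lim_nm(nz)/n$ for $z\in\Lambda_+$. Moreover, $m(z)\le g(z)$ for every site $z\ge0$, and
\begin{equation}\label{Hg}
\overline H(q)=\max_{v\in\Sigma}\{g(v)+q\cdot b(v)\},\qquad\lambda=\max_\Sigma g .
\end{equation}
\end{Proposition}

\begin{proof}
By Fekete's lemma the limit exists on $\Lambda_+$ and dominates $m$. It extends by homogeneity to a superadditive function of positive rational vectors, with $|g(z)|\le c\tm z$. The function $\hat g(z)=g(z)+c\tm z$ is nonnegative and superadditive. Thus $(1-\eps)z<z'<(1+\eps)z$ implies $(1-\eps)\hat g(z)\le\hat g(z')\le(1+\eps)\hat g(z)$. It follows that $g$ extends continuously to $(0,\infty)^D$, where it is concave. It extends to the closed cone by Part (I) of the Appendix.

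For a site $z\ge0$ and $z^n=\lceil nz\rceil+\1$, we have $nm(z)\le m(z^n)+2cD\le g(z^n)+2cD$. Dividing by $n$ and letting $n\to\infty$ gives $m(z)\le g(z)$. Formula \eqref{Hg} follows, since the directions of $\Lambda_+$ are dense in $\Sigma$.
\end{proof}

Let $\Pi$ be the set of gradients of $g$ at its points of differentiability in $(0,\infty)^D$.

\begin{Lemma}\label{grad}
Let $\eps>0$.
\begin{enumerate}[i)]
\item There is a finite set $\Pi_\eps\subset\Pi$ such that $\min_{\pi\in\Pi_\eps}\pi\cdot v\le g(v)+\eps\tm v$ for all $v\ge0$.
\item For each $\pi\in\Pi$ there is $z\in\Lambda$ with $z\ge2\cdot\1$ such that $g(z-v)\ge g(z)-\pi\cdot v-\eps$ whenever $v\ge0$ and $\tm v\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
i) Let $v\in\Sigma$ and $\pi=\nabla g(y)$ with $y>v$. Homogeneity gives $\pi\cdot y=g(y)$, and superadditivity gives $\pi\ge-c\1$. Hence $\pi\cdot v\le g(y)+c\tm{y-v}$. Points of differentiability are dense, so $y$ can be chosen with $\pi\cdot v<g(v)+\eps$. This inequality persists near $v$, and $\Sigma$ is compact.

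ii) If $\pi=\nabla g(y)$, take $z=\lfloor Ny\rfloor$. As $N\to\infty$,
\[
g(z)-g(z-v)=N\big[g(z/N)-g((z-v)/N)\big]=\pi\cdot v+o(1)
\]
uniformly in $v$, because both arguments are within $O(1/N)$ of $y$.
\end{proof}

The next result recovers the rate $g$ from all starting sites at once. Since the maximum over $w$ is taken for each $\omega$, it applies to a site selected by an earlier strategy.

\begin{Proposition}\label{restart}
Let $\eps>0$ and $M\ge1$. For each large $n$ there is an integer $a$ with the following property. For every $y\in\Lambda$ with $n\1\le y\le Mn\1$ and every $\zeta\in C_a$, there is a path $X^{y,\zeta}$ from $0$ to $y$ whose reward $\rho^{y,\zeta}$ is jointly measurable in $(\zeta,\omega)$, and the uniformly bounded variables
\[
\Theta_n=\frac1n\max_y\ \max_{w\in\Lambda,\ \|w\|\le Mn}\Big(g(y)-\int\rho^{y,\zeta}\circ\theta_w\,\nu_a(d\zeta)\Big)^+
\]
satisfy $\limsup_n\Theta_n\le\eps$ almost surely.
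\end{Proposition}

\begin{proof}
Fix $\eta\in(0,1/2)$ and put $a=\lfloor\eta n\rfloor$ and $z=\lfloor y/a\rfloor-\1$. Then $a\1\le y-az\le2a\1$. For large $n$, $z$ belongs to the finite set $\{z\in\Lambda_+:\|z\|\le2M/\eta\}$. Choose an integer $K$ such that, for every $z$ in this set, some path from $0$ to $Kz$ has reward $\rho_z$ with $\E\rho_z\ge g(Kz)-K$.

The path $X^{y,\zeta}$ goes deterministically to $\zeta$, runs $N=\lfloor a/K\rfloor$ successive translates of the path to $Kz$, and then goes deterministically to $y$. This is possible since $\zeta+NKz\le y$. In each deterministic part we place the orders first, by increasing type, and then idle; this gives the measurability. These two parts last at most $2Da+K\tm z$ in total. Therefore
\[
\int\rho^{y,\zeta}\circ\theta_w\,\nu_a(d\zeta)\ge\sum_{j<N}\int\rho_z\circ\theta_{w+jKz+\zeta}\,\nu_a(d\zeta)-2cDa-cK\tm z .
\]
By Theorem \ref{ergodic}, almost surely each integral on the right is $\E\rho_z+o(1)$, uniformly in $w,y,j$. The right side is thus at least $g(az)-(1+2cD)a-o(n)$. Consequently
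\[
\limsup_n\Theta_n\le(1+2cD)\eta+\sup\big\{|g(v)-g(v')|:v,v'\in[0,M]^D,\ \|v-v'\|\le2\eta\big\},
\]
which is at most $\eps$ for small $\eta$.
\end{proof}

\section{The long-run problem in the general case}

We can now bound the reward of an arbitrary strategy.

\begin{Proposition}\label{key}
For every $\pi\in\Pi$,
\[
\limsup_{n\to\infty}\frac1n\sup_X\E\big[R_{0,n}(X)-\pi\cdot X(n)\big]\le0,
\]
where the supremum is over all paths from $0$.
\end{Proposition}

\begin{proof}
Fix $\eps>0$, take $z$ from Lemma \ref{grad} ii), and apply Proposition \ref{restart} with $M=\|z\|$. Cancel the orders of $X$ placed after time $n-1$. This changes the expectation by at most a constant, and now $X(n)\in\Lambda$. Since $0\le X(n)\le n\1$, we have $n\1\le nz-X(n)\le Mn\1$.

For fixed $\zeta$, follow $X$ until time $n$, and on $\{X(n)=w\}$ continue with the translate of $X^{nz-w,\zeta}$ to $w$. By Definition \ref{info}(b), this is a path from $0$ to $nz$. Its expected reward is at most $m(nz)\le g(nz)$. Averaging over $\zeta$, we obtain
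\begin{align}
g(nz)&\ge\E\big[R_{0,n}(X)+g(nz-X(n))\big]-n\E\Theta_n\label{insert}\\
&\ge\E\big[R_{0,n}(X)-\pi\cdot X(n)\big]+g(nz)-\eps n-n\E\Theta_n .\nonumber
\end{align}
The terms $g(nz)$ cancel, and $\limsup_n\E\Theta_n\le\eps$.
\end{proof}

\begin{Theorem}\label{main}
Let Assumption \ref{A1} hold, let $\Delta>0$, and let $\Ac$ be any information structure. Define $\lambda$ by \eqref{lambda}.
\begin{enumerate}[i)]
\item $\displaystyle\lim_{T\to\infty}\frac1T\sup_{\delta\in\Ac}\E R_T(\delta)=\lim_{r\downarrow0}\,r\sup_{\delta\in\Ac}\E I_r(\delta)=\lambda$.
\item There is $\delta^*\in\Ac$ such that $\E R_T(\delta^*)/T\to\lambda$ and $r\E I_r(\delta^*)\to\lambda$.
\item For each $\eps>0$ there is $\delta\in\Ac$, made of successive translates of one finite horizon strategy, such that $R_T(\delta)/T$ converges almost surely to a limit of mean at least $\lambda-\eps$.
\end{enumerate}
\end{Theorem}

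\begin{proof}
By Proposition \ref{key} and Lemma \ref{grad} i), uniformly in $X$,
\[
\E R_{0,n}(X)\le\min_{\pi\in\Pi_\eps}\pi\cdot\E X(n)+o(n)\le g(\E X(n))+\eps n+o(n)\le(\lambda+\eps)n+o(n).
\]
Together with \eqref{abel}, this gives both upper bounds in i).

Choose $z_j\in\Lambda_+$ and paths from $0$ to $z_j$, with rewards $\rho_j$, such that $\E\rho_j/\tm{z_j}\to\lambda$. Let $\delta^*$ run $n_1$ translates of the first path, then $n_2$ translates of the second, and so on. Stage $j$ starts at $w_j=\sum_{i<j}n_iz_i$, and we choose the integers $n_j\ge1$ so that
\begin{equation}\label{stages}
\tm{w_{j+1}}\ge j\tm{z_{j+1}} .
\end{equation}
Then $\delta^*\in\Ac$ by Definition \ref{info}. Every translate in stage $j$ starts at a deterministic site, so its expected reward is $\E\rho_j$. By \eqref{stages}, the one in progress at time $T$ lasts $o(T)$. This proves ii), using \eqref{abel} again, and completes i).

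For iii), repeat the $j$-th path forever, with $j$ large, and apply Birkhoff's theorem to $\theta_{z_j}$.
\end{proof}

\section{Adapted coefficients and almost sure optimality}

In this section Assumptions \ref{A1} and \ref{A2} hold. The paths from $w$ are then exactly those generated by adapted orders placed from time $\tm w$ on. In particular, one may change strategy on an event of $\Fc_{\tm w}$ on which the path visits $w$.

\subsection{Conditional values}

Let $V(z)=\esssup\E[R_{0,\tm z}(X)|\Fc_0]$, over the paths from $0$ to $z$. By Part (II) of the Appendix, $\E V(z)=m(z)$. The corresponding value from $w$ to $w+z$, given $\Fc_{\tm w}$, is $V(z)\circ\theta_w$.

\begin{Proposition}\label{kingman}
For $z\in\Lambda_+$, $V(nz)/n\to g(z)$ almost surely.
\end{Proposition}

\begin{proof}
Proposition \ref{restart} gives $V(nz)\ge g(nz)-n\E[\Theta_n|\Fc_0]$. Hence $\liminf_nV(nz)/n\ge g(z)$ almost surely. Since $\E V(nz)\le ng(z)$, we also have $V(nz)/n\to g(z)$ in $L^1$.

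For the upper bound we adapt the covering argument of Steele \cite{Steele}. Fix $\eps,\eps'>0$ and integers $K,J\ge1$. Put $z'=Kz$ and
\[
A_J=\big\{V(jz')\ge j(g(z')+\eps K)\text{ for some }1\le j\le J\big\}\in\Fc_0 .
\]
Let $N$ be the least such $j$ on $A_J$, and $N=1$ elsewhere. Then
\[
V(Nz')\ge Ng(z')+\eps KN1_{A_J}-|V(z')-g(z')| .
\]
We build a path from $0$ to $nz'$. From a site $iz'$ with $i\le n-J$, go to $(i+N\circ\theta_{iz'})z'$ by a conditionally $\eps'$-optimal path. Once $i>n-J$, finish deterministically. Every index $i\le n-J$ with $\theta_{iz'}\omega\in A_J$ is covered by a move started at an index of the same kind, since the other moves have length one. Therefore
\[
ng(z')\ge m(nz')\ge ng(z')+\eps K(n-J)\P(A_J)-n\E|V(z')-g(z')|-n\eps'-2cJ\tm{z'} .
\]
Letting $n\to\infty$ and $\eps'\to0$ gives $\P(A_J)\le\eps^{-1}\E|V(Kz)/K-g(z)|$.

Finally, $V(nz)\le V(\lceil n/K\rceil z')+c\tm{z'}$. The event $\{\limsup_nV(nz)/n>g(z)+\eps\}$ is thus contained in the increasing union of the $A_J$. Letting $K\to\infty$ shows that it is null.
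\end{proof}

Fix $\pi\in\Pi$ and put $R^\pi_{s,t}(X)=R_{s,t}(X)-\pi\cdot(X(t)-X(s))$. Then $|R^\pi_{s,t}|\le c'(t-s)$ with $c'=c+\|\pi\|$. Let
\[
W_n=\esssup_{X,\sigma}\E[R^\pi_{0,\sigma}(X)|\Fc_0],
\]
over the paths from $0$ and the stopping times with values in $\{0,\dots,n\}$.

\begin{Proposition}\label{stopped}
$W_n/n\to0$ almost surely.
\end{Proposition}

\begin{proof}
Take $\eps$, $z$ and $\Theta_n$ as in the proof of Proposition \ref{key}, and let $\sigma\le n-1$. Cancel the orders placed after $\sigma$, so that $X(\sigma+1)\in\Lambda$. On $\{X(\sigma+1)=w\}\in\Fc_{\tm w}$, continue with the translate of $X^{nz-w,\zeta}$. Averaging over $\zeta$ gives the conditional form of \eqref{insert}:
\[
V(nz)\ge\E\big[R_{0,\sigma+1}(X)+g(nz-X(\sigma+1))\,\big|\,\Fc_0\big]-n\E[\Theta_n|\Fc_0].
\]
Hence $0\le W_{n-1}\le c'+V(nz)-g(nz)+\eps n+n\E[\Theta_n|\Fc_0]$, and Proposition \ref{kingman} applies.
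\end{proof}

\subsection{Catching up with a path}

Proposition \ref{stopped} concerns typical starting sites, which a given path may avoid. The following lemma transfers the estimate to such a path.

\begin{Lemma}\label{pursuit}
Let $X$ be a path and $w$ a site such that $X$ starts no later than $\tm w$. There is a path $X'$ from $w$ such that, if $X(s)\ge w$, then $X'=X$ on $[s+1,\infty)$.
\end{Lemma}

\begin{proof}
For $i\ge1$, let $N_i(u)$ be the $i$-th coordinate of the starting site of $X$, plus the number of orders $\beta_i$ placed by $X$ up to and including time $u$. Define $N'_i$ in the same way for $X'$. The path $X'$ follows this rule: whenever it is free and $N'_i(u-)<N_i(u)$ for some $i$, it orders $\beta_i$ for the least such $i$. The rule is adapted, and $N_i'\le\max(w_i,N_i)$.

Suppose $X(s)\ge w$, and let $\sigma\in[s,s+1]$ be a time at which $X$ is free. For $i\ge1$,
\[
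X'_i(\sigma)\le N'_i(\sigma-)\le\max(w_i,N_i(\sigma-))=X_i(\sigma).
\]
If $X'$ is idle at time $u$, then $X'_i(u)=N_i'(u)\ge N_i(u)\ge X_i(u)$ for all $i\ge1$. Since $\tm{X'(u)}=\tm{X(u)}$, this implies $X'_0(u)\le X_0(u)$. The coordinate $X_0'$ grows only at such times, so $X'_0(\sigma)\le\max(w_0,X_0(\sigma))=X_0(\sigma)$.

Thus $X'(\sigma)\le X(\sigma)$. Both vectors have sum $\sigma$, so they are equal. From then on the rule copies the orders of $X$.
\end{proof}

For a path starting at time $0$, define its \emph{excess}
\[
\Ec_n(X)=\max_{0\le s\le t\le n}\big\{R_{s,t}(X)-g(X(t)-X(s))\big\}\in[0,2cn].
\]

\begin{Proposition}\label{excess}
\begin{enumerate}[i)]
\item For each $M\ge1$, $n^{-1}\esssup_X\E[\Ec_n(X)|\Fc_0]\to0$ almost surely, where $X$ ranges over the paths from all $w\in\Lambda$ with $\tm w=0$ and $\|w\|\le Mn$.
\item For each path $X$ from $0$, $\Ec_n(X)/n\to0$ almost surely.
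\end{enumerate}
\end{Proposition}

\begin{proof}
By Lemma \ref{grad} i), it suffices to prove both statements for $\Ec^\pi_n(X)=\max_{0\le s\le t\le n}R^\pi_{s,t}(X)$, with $\pi\in\Pi$ fixed.

\medskip\noindent\underline{Step 1}: division into trials. Put $\kappa=3D$ and $\kappa'=D\kappa+1$. For $y\in\R^D$, an integer $a\ge1$ and $\alpha\in\{0,\dots,p\}$, let $Q_\alpha(y,a)$ be the ball of $\Lambda$ of radius $a$ centred at $\lfloor y\rfloor+\kappa a\mathbf e_\alpha-a\1$. Its centre is within $\kappa a$ of $y$, and each of its points $w$ satisfies
\begin{equation}\label{ahead}
w\le y+\kappa a\mathbf e_\alpha,\qquad\tm y\le\tm w\le\tm y+\kappa a .
\end{equation}
For the lower bound, note that $\tm w\ge\tm y-D+\kappa a-2Da$.

Fix integers $\ell\ge\kappa'$ and $K\ge1$, and let
\[
A=\{W_{\ell a}\le a\text{ for all integers }a\ge K\}\in\Fc_0 .
\]
By Proposition \ref{stopped}, $\P(A)\to1$ as $K\to\infty$. Define $G$ and $d_n$ from $A$ as in Lemma \ref{holes}. Note that $\{w\in G\}\in\Fc_{\tm w}$.

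Set $s_0=0$ and $a_0=K$. Trial $i$ \emph{succeeds} if all $D$ balls $Q_\alpha(X(s_i),a_i)$ meet $G$. Its outcome is known at time $\sigma_i=s_i+\kappa'a_i$. Put
\[
(s_{i+1},a_{i+1})=\begin{cases}(s_i+\ell a_i,\ K)&\text{after a success},\\ (\sigma_i,\ 2a_i)&\text{after a failure}.\end{cases}
\]
Each $s_i$ is a bounded integer stopping time and $a_i$ is $\Fc_{s_i}$-measurable. The gain $u_i=R^\pi_{s_i,s_{i+1}}(X)$ is $\Fc_{s_{i+1}}$-measurable and $|u_i|\le c'\ell a_i$.

\medskip\noindent\underline{Step 2}: the gain of one trial. We claim that
\begin{equation}\label{trial}
\E[u_i|\Fc_{s_i}]\le C_1a_i,\qquad C_1=D+(D+1)c'\kappa' .
\end{equation}
The point is that $C_1$ does not depend on $\ell$ or $K$.

Order $\Lambda$ by $\tm\cdot$, breaking ties lexicographically. Let $w^\alpha$ be the first point of $G$ in $Q_\alpha(X(s_i),a_i)$, if there is one. Let $X^\alpha$ be the path from $w^\alpha$ given by Lemma \ref{pursuit}. During $[s_i,s_i+D\kappa a_i]$ some coordinate of $X$ increases by at least $\kappa a_i$; let $\alpha^*$ be the least such coordinate. After a success, \eqref{ahead} and Lemma \ref{pursuit} show that $X^{\alpha^*}=X$ from time $\sigma_i$ on.

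Put $\tau^\alpha=s_{i+1}$ if the trial succeeds and $\alpha=\alpha^*$, and $\tau^\alpha=\sigma_i$ otherwise. This is a stopping time. Bounding the gains made before $\sigma_i$ in absolute value by $c'\kappa'a_i$, we get in all cases
\[
u_i\le\sum_{\alpha:\ w^\alpha\text{ exists}}R^\pi_{\tm{w^\alpha},\tau^\alpha}(X^\alpha)+(D+1)c'\kappa'a_i .
\]
The event $\{s_i=s,\ a_i=a,\ w^\alpha=w\}$ belongs to $\Fc_{\tm w}$. On it, $s\le\tm w\le\tau^\alpha\le\tm w+\ell a$. So on this event the conditional expectation of the $\alpha$-th term given $\Fc_{\tm w}$ is at most $W_{\ell a}\circ\theta_w\le a$. Summing over $s,a,w$ and $\alpha$ proves \eqref{trial}.

\medskip\noindent\underline{Step 3}: summation. Let $n\ge K$ and $a^*_n=\max\{a_i:s_i\le n\}$. The $a_i$ double between successes, and a successful trial lasts $\ell a_i$. Hence
\[
\sum_{s_i\le n}a_i\le\frac{2n}\ell+2a_n^* .
\]
If $a_i>K$, then trial $i-1$ failed. In that case $a_i\le s_i$, and $G$ misses a ball of radius $a_i/2$ whose centre has norm at most $\|X(0)\|+s_i$. It follows that
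\begin{equation}\label{sizes}
a_n^*\le\min\big\{n,\ \max(K,2d_{n+\|X(0)\|})\big\},\qquad\sum_{s_i\le n}a_i^2\le4na_n^* .
\end{equation}
Define
\[
M_n=\max_j\Big|\sum_{i<j}\big(u_i-\E[u_i|\Fc_{s_i}]\big)1_{\{s_i\le n\}}\Big| .
\]
A subinterval of $[0,n]$ consists of complete trials and at most two incomplete ones. By \eqref{trial},
\begin{equation}\label{total}
\Ec_n^\pi(X)\le\frac{2C_1}\ell n+2(C_1+c'\ell)a_n^*+2M_n .
\end{equation}

\medskip\noindent\underline{Step 4}: proof of i). Doob's inequality and \eqref{sizes} give $\E[M_n^2|\Fc_0]\le Cn\E[a_n^*|\Fc_0]$, where $C$ depends only on $c'\ell$. Moreover, $a_n^*/n\le\min\{1,\max(K,2d_{(M+1)n})/n\}$. This bound does not depend on $X$ and tends to $0$ almost surely on $A$. Since $A\in\Fc_0$, so does its conditional expectation. By \eqref{total}, the upper limit in i) is at most $2C_1/\ell$ on $A$. Let $K\to\infty$ and then $\ell\to\infty$.

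\medskip\noindent\underline{Step 5}: proof of ii). For the same reason, it suffices to show that $M_n/n\to0$ almost surely on $A$. Put $q=D+1$ and
\[
S_i=\sum_{j:\ 2^j\ge K}2^{-jq}\max\{a_{i'}^q:i'\le i,\ s_{i'}\le2^j\}.
\]
Each $S_i$ is $\Fc_{s_i}$-measurable. The sequence is nondecreasing, and it is almost surely bounded on $A$ by \eqref{sizes} and Lemma \ref{holes}.

For $B>0$, define $\widetilde M_n$ and $\tilde a_n^*$ like $M_n$ and $a_n^*$, keeping only the indices $i$ with $S_i\le B$ (an empty maximum is $0$). Burkholder's inequality gives $\E\widetilde M_n^{2q}\le Cn^q\E(\tilde a_n^*)^q$. Therefore
\[
\E\sum_{j:\ 2^j\ge K}\big(2^{-j}\widetilde M_{2^j}\big)^{2q}\le C\,\E\sum_{j:\ 2^j\ge K}\big(2^{-j}\tilde a^*_{2^j}\big)^q\le CB .
\]
As $\widetilde M_n$ is nondecreasing in $n$, $\widetilde M_n/n\to0$ almost surely. Finally, $\widetilde M_n=M_n$ on $\{\sup_iS_i\le B\}$, and $B$ is arbitrary.
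\end{proof}

Let $Y^r=\esssup_{\delta\in\Ac}\E[I_r(\delta)|\Fc_0]$. Such variables are defined up to null sets, so their almost sure limits are taken along rational values of $r$ or $T$.

\begin{Theorem}\label{pathwise}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\Delta>0$.
\begin{enumerate}[i)]
\item Almost surely, $rY^r\to\lambda$ as $r\downarrow0$, and $T^{-1}\esssup_\delta\E[R_T(\delta)|\Fc_0]\to\lambda$ as $T\to\infty$.
\item For every $\delta\in\Ac$, $\limsup_TR_T(\delta)/T\le\lambda$ almost surely.
\item There is $\delta^*\in\Ac$ such that $R_T(\delta^*)/T\to\lambda$ almost surely.
\end{enumerate}
\end{Theorem}

\begin{proof}
We have $R_T(\delta)\le\lambda T+c+\Ec_{\lceil T\rceil}(X)$. Proposition \ref{excess} and \eqref{abel} give ii) and the upper bounds in i). The lower bounds follow from iii) by conditional dominated convergence.

To prove iii), let $z\in\Lambda_+$ and take a path to $nz$ with reward $\rho$ such that $\E\rho\ge m(nz)-1$. Then $\E\rho=g(nz)+o(n)$, while $\E(\rho-g(nz))^+=o(n)$ by Proposition \ref{excess} i). Thus $\E|\rho-g(nz)|=o(n)$. In the proof of Theorem \ref{main} we may therefore choose the paths so that
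\begin{equation}\label{blocks}
\E\big|\rho_j-\lambda\tm{z_j}\big|\le4^{-j}\tm{z_j} .
\end{equation}
The maximal ergodic inequality for $\theta_{z_j}$ gives
\[
\P\Big(\sup_{n\ge1}\frac1n\sum_{i<n}\big|\rho_j-\lambda\tm{z_j}\big|\circ\theta_{w_j+iz_j}>2^{-j}\tm{z_j}\Big)\le2^{-j}.
\]
By the Borel--Cantelli lemma, almost surely for all large $j$, the average reward after any number of complete translates in stage $j$ is within $2^{-j}$ of $\lambda$. The translate in progress is negligible by \eqref{stages}.
\end{proof}

\begin{Remark}
Statement ii) does not hold for every information structure. Take $L=0$, $U=\{1\}$ and $H(t,b)=F(b)$, with the $F(b)$ independent and uniform on $[0,1]$, and allow only deterministic strategies. Then $\lambda=1/2$, but never intervening earns $F(0)$ per unit of time.
\end{Remark}

\section{Homogenization}

We now add a reward which varies on the macroscopic scale and need not be stationary. Let $f:\R^l\to\R$ be bounded and Lipschitz. For $x\in\Z^p$, put
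\[
I_r^f(x,\delta)=\int_0^\infty e^{-rs}\Big[H(s,b(x)+\Xi_s^\delta)+f\big(r(L_s+b(x)+\Xi^\delta_s)\big)\Big]ds-\sum_ne^{-r(\tau_n+\Delta)}\psi(\xi_n),
\]
and $Y^r(x)=\esssup_{\delta\in\Ac}\E[I_r^f(x,\delta)|\Fc_0]$.

\begin{Theorem}\label{homog}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\Delta>0$, and suppose that $L_t/t\to\mu$ almost surely as $t\to\infty$, for some $\mu\in\R^l$. Let $u$ be the bounded uniformly continuous viscosity solution of
\[
u-\mu\cdot\nabla u-\overline H(\nabla u)=f\quad\text{in }\R^l .
\]
Then almost surely, for every $M$,
\[
\lim_{r\downarrow0}\ \max_{x\in\Z^p,\ \|x\|\le M/r}\big|rY^r(x)-u(rb(x))\big|=0 .
\]
\end{Theorem}

\begin{proof}
By \eqref{Hg} and Part (III) of the Appendix,
\[
u(y)=\sup_{v(\cdot)\in\Sigma}\int_0^\infty e^{-s}\Big[g(v(s))+f\Big(y+s\mu+\int_0^sb(v(t))\,dt\Big)\Big]ds .
\]
Fix $\eps\in(0,1)$ and an integer $J$ with $e^{-J\eps}\le\eps$. For $v=(v_0,\dots,v_{J-1})\in\Sigma^J$, put
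\[
\Phi_y(v)=\sum_{j<J}\eps e^{-j\eps}\Big[g(v_j)+f\Big(y+j\eps\mu+\eps\sum_{i<j}b(v_i)\Big)\Big].
\]
Below, $C$ does not depend on $\eps$ or $y$. We have $|u(y)-\max\Phi_y|\le C\eps$. For one inequality, use piecewise constant controls. For the other, average a control over each interval $[j\eps,(j+1)\eps]$ and use the concavity of $g$.

Let $n=\lfloor\eps/r\rfloor$. Given $x$ and $\delta$, let $X$ be the path from the site $(-\sum_ix_i,x)$ that places the orders of $\delta$. Put $v_j=(X((j+1)n)-X(jn))/n$. Freezing the discount factor and the argument of $f$ on each interval $[jn,(j+1)n]$ gives
\begin{equation}\label{freeze}
\Big|rI_r^f(x,\delta)-\Phi_{rb(x)}(v)-r\sum_{j<J}e^{-j\eps}\big[R_{jn,(j+1)n}(X)-g(nv_j)\big]\Big|\le C\eps+C\chi_r+o(1).
\end{equation}
Here $o(1)$ is deterministic and uniform in $x$ and $\delta$, and
\[
\chi_r=\int_0^\infty e^{-s}\min\{1,|rL_{s/r}-s\mu|\}\,ds .
\]
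By dominated convergence, $\E[\chi_r|\Fc_0]\to0$ almost surely.

Each square bracket in \eqref{freeze} is at most $\Ec_{Jn}(X)$. Proposition \ref{excess} i) therefore gives $rY^r(x)\le u(rb(x))+C\eps+o(1)$ almost surely, uniformly in $\|x\|\le M/r$.

The functions $\Phi_y$ are equicontinuous on $\Sigma^J$. So there is $\eta\in(0,1)$ such that, for all large $n$ and all $y$, some $v$ with $nv_j\in\Lambda$ and $v_j\ge\eta\1$ satisfies $\Phi_y(v)\ge\max\Phi_y-\eps$. Choose such a $v$ for $y=rb(x)$. Apply Proposition \ref{restart} with $n'=\lfloor\eta n\rfloor$ in place of $n$, and with its constant $M$ large enough to cover all the increments and sites involved. Concatenate the translates of the paths $X^{nv_j,\zeta}$ and average over $\zeta$. Each averaged bracket in \eqref{freeze} is then at least $-n'\Theta_{n'}$. Hence
\[
rY^r(x)\ge u(rb(x))-C\eps-C\,\E[\Theta_{n'}|\Fc_0]-o(1),
\]
uniformly in $\|x\|\le M/r$. Since $\limsup\E[\Theta_{n'}|\Fc_0]\le\eps$ and $\eps$ is arbitrary, the theorem follows.
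\end{proof}

\section{Zero delay and the risk-sensitive criterion}

\subsection{The problem without delay}

For $\Delta=0$, an adapted strategy consists of nondecreasing stopping times $\tau_n\to\infty$ and $\Fc_{\tau_n}$-measurable impulses. For $\Delta>0$, write $\lambda_\Delta$ for the constant \eqref{lambda}.

\begin{Theorem}\label{nodelay}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $\lambda_0=\sup_{\Delta>0}\lambda_\Delta$. Then
\[
0\le\lambda_0-\lambda_\Delta\le\gamma^2\Delta/k ,
\]
and the three conclusions of Theorem \ref{pathwise} hold for $\Delta=0$, with $\lambda=\lambda_0$.
\end{Theorem}

\begin{proof}
Given an undelayed strategy $\delta$, let $\delta'$ place the same orders, with delay $\Delta$, at the times $\tau'_1=\tau_1$ and $\tau'_{n+1}=\max(\tau_{n+1},\tau'_n+\Delta)$. The two controlled states agree whenever $\delta'$ has no pending order, and $\delta'$ pays each cost later. With $N_T=\#\{n:\tau_n\le T\}$, we obtain
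\[
R_T(\delta)\le R_T(\delta')+\gamma\Delta N_T,\qquad kN_T\le\gamma T-R_T(\delta).
\]
Therefore
\[
R_T(\delta)\le\frac{kR_T(\delta')+\gamma^2\Delta T}{k+\gamma\Delta}.
\]
Since $\lambda_\Delta\ge0$, Theorem \ref{pathwise} and \eqref{abel} show that the upper limits in i) and ii) for the undelayed problem are at most $\lambda_\Delta+\gamma^2\Delta/k$.

Conversely, a delayed strategy is an undelayed one with order times $\tau_n+\Delta$. The lower limits in i) are thus at least $\lambda_0$. This proves the inequality, and i) and ii) follow by letting $\Delta\to0$.

For iii), use the proof of Theorem \ref{pathwise} with delays $\Delta_j\to0$. It provides finite horizon strategies with deterministic durations $t_j$, deterministic total impulses, and rewards satisfying $\E|\rho_j-\lambda_0t_j|\le4^{-j}t_j$. The partial rewards of the $j$-th one are bounded by a constant $c_j$. Concatenate them so that stage $j+1$ starts after time $j(1+t_{j+1}+c_{j+1})$. The argument following \eqref{blocks} then applies unchanged.
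\end{proof}

\subsection{Two counterexamples}

The second example below reflects the known fact that an ergodic process need not satisfy a large deviation principle; see \cite{BD}.

\begin{Proposition}
\begin{enumerate}[i)]
\item If \eqref{stat} and ergodicity are required only for time shifts, then $r\sup_\delta\E I_r(\delta)$ need not converge as $r\downarrow0$, even with full information.
\item Under Assumptions \ref{A1} and \ref{A2}, the normalized risk-sensitive value $r\log\sup_\delta\E\exp I_r(\delta)$ need not converge as $r\downarrow0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
i) Take $L=0$, $U=\{1\}$, $\Delta=1$ and $\psi=1/4$. Let $\omega$ be uniform on $\R/2\Z$ and known to the controller. Put $a_j=(j!)^3$ and $B=\bigcup_{j\ge2}[a_j,j^2a_j]$. Let $h(t,\omega,x)=1$ if $x\in B$ and $t+\omega-x\in[0,1)$ modulo $2$, and $h=0$ otherwise.

Ordering once per unit of time, in phase with $\omega$, earns the reward $1$ at every site of $B$. The lower limit along $r=1/(ja_j)$ is therefore at least $3/4$.

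On the other hand, before time $a_{j+1}$ a strategy visits at most $j^2a_j$ sites of $B$. At each one it earns at most half the time spent there, plus $1$. Thus $R_T\le T/2+j^2a_j$ for $T<a_{j+1}$. The upper limit is at most $1/2$ along any sequence with $rj^2a_j\to0$ and $ra_{j+1}\to\infty$.

\medskip
ii) Let $\ell_1=2$ and $\ell_{j+1}=\exp(\ell_j^3)$. Divide the time axis into the cycles of a stationary renewal process, each of length $2\ell_j$ with probability proportional to $\ell_j^{-2}$. Let $h=1$ on the first half of each cycle and $h=0$ on the second, whatever the state. With the natural filtration and the trivial action of $\Gamma$, both assumptions hold. Never intervening is optimal, and then $I_r=\int_0^\infty e^{-rs}h(s)\,ds$.

The probability that $h=1$ on $[0,\ell_j/2]$ is at least a constant times $1/\ell_j$. Hence $r\log\E e^{I_r}\to1$ along $r=\ell_j^{-1/2}$.

Now take $r=\ell_j^{-2}$. The probability that a cycle longer than $2\ell_j$ meets $[0,2/r]$ is at most
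\[
C\sum_{i>j}\ell_i^{-2}(\ell_i+1/r)\le C'e^{-\ell_j^3}.
\]
Since $I_r\le\ell_j^2$, this event contributes $o(1)$ to $\E e^{I_r}$. Outside it, $\int_0^Th\le T/2+2\ell_j$ for $T\le2/r$, so $rI_r\le\frac12+2r\ell_j+e^{-2}$. The upper limit along this sequence is at most $\frac12+e^{-2}<1$.
\end{proof}

\section{Appendix}

\noindent\underline{\bf Part (I)}: \textbf{Concave functions.} A finite concave function on $(0,\infty)^D$ is differentiable almost everywhere. If it is bounded below on bounded sets, it has a unique finite continuous concave extension to $[0,\infty)^D$. See \cite[Theorems 25.5 and 10.3]{Rock}.

\medskip
\noindent\underline{\bf Part (II)}: \textbf{Probabilistic facts.}
\begin{enumerate}[i)]
\item If a uniformly bounded family of $\Fc_0$-measurable variables is stable under pasting along countable $\Fc_0$-measurable partitions, then for each $\eps>0$ one of its members is almost surely within $\eps$ of its essential supremum. This applies to the conditional rewards of adapted paths.
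\item If $(Z_n)$ is uniformly bounded, then $\limsup_n\E[Z_n|\Fc_0]\le\E[\limsup_nZ_n|\Fc_0]$ almost surely.
\item (Burkholder) For martingale differences $(Z_i)$ and $q\ge1$, $\E\sup_j|\sum_{i<j}Z_i|^{2q}\le C_q\E(\sum_iZ_i^2)^q$.
\item (Maximal ergodic inequality) If $\theta$ preserves $\P$, $\varphi\ge0$ and $\eps>0$, then $\P(\sup_nn^{-1}\sum_{i<n}\varphi\circ\theta^i>\eps)\le\E\varphi/\eps$.
\end{enumerate}

\noindent\underline{\bf Part (III)}: \textbf{Deterministic control.} Let $g$ and $\phi$ be continuous on a compact set $\Sigma$, with values in $\R$ and $\R^l$, and let $f$ be bounded and Lipschitz. Consider the problem of maximizing $\int_0^\infty e^{-s}[g(v(s))+f(y(s))]\,ds$ over measurable $\Sigma$-valued controls, subject to $y'=\phi(v)$. Its value function is the unique bounded uniformly continuous viscosity solution of $u-\max_{v\in\Sigma}\{g(v)+\phi(v)\cdot\nabla u\}=f$. See \cite[Chapter III]{BCD}.

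\end{document}
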